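# FEEDBACK RULES FOR CONTINUOUS BANDITS AND NONUNIQUENESS OF TIME-INHOMOGENEOUS PLANAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

A feedback rule gives the rates at which the arms of a continuous bandit are pulled as a Borel function of their states. We ask whether a rule with rates bounded away from zero determines a strategy. For two Brownian arms it does, and the solution is strong. For three or more Brownian arms, one of which may be replaced by a deterministic clock, we construct for each tolerance a single such rule whose weak solutions come within that tolerance of *every* strategy. With two Brownian arms and a clock these solutions are strong. It follows that uniqueness in law fails for a driftless Itô equation in the plane whose diffusion matrix is diagonal, bounded, uniformly elliptic, measurable in time, and smooth in space at each fixed time.

*Key words and phrases.* Multi-armed bandits, multiparameter time change, feedback rule, martingale problem, uniqueness in law, homogenization.

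**Table of contents**

1. Introduction
2. The allocation model
3. Solution for two arms
4. Mixing constant rates
5. Approximating mixtures by rules
6. Construction of an ambiguous rule
7. Approximating all strategies and their values
8. Future research

## 1. Introduction.

**1.1.** The answer to a dynamic allocation problem usually takes the form of a feedback rule, which says how effort is to be divided in each state of the system. In discrete time a rule is executed one step after another. In continuous time it is an equation. Mandelbaum [10] models a strategy for $d$ independent arms $X_1,\dots,X_d$ by a multiparameter time change $T=(T_1,\dots,T_d)$, where arm $i$ has received $T_i(t)$ of the first $t$ units of time. A rule $a$ then asks that

$$\dot T(t)=a\big(X_1(T_1(t)),\dots,X_d(T_d(t))\big). \tag{1.1}$$

Equations of this kind were introduced by Kurtz [8]. The index rule for diffusion arms, solved weakly by Karatzas [5], has a unique strong solution for any number of arms ([10], Theorem 4). Other special rules are treated in [1] and [4]. Our subject is the general rule. We keep all rates bounded away from zero, so that no difficulty can come from degeneracy.

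**1.2.** The mechanism behind our results appears in a simple example. Let the arms be Brownian motions, and let $u$ and $v$ be two vectors of positive rates. A gambler looks at the $n$th binary digit of the state of arm $i$. He uses $u$ when it is 0 and $v$ when it is 1. For large $n$, each digit value occupies half of the time *as measured on arm $i$*. In the long run, therefore, the arms are pulled at rates proportional to

$$\frac{u}{u_i}+\frac{v}{v_i}. \tag{1.2}$$

With two arms, (1.2) takes an arithmetic or a harmonic mean of the ratios $u_2/u_1$ and $v_2/v_1$. With three arms it can also multiply ratios. For instance, take $i=3$, and let $u$ and $v$ be proportional to $(\epsilon,r,1)$ and $(1/r,\epsilon,1)$ with $\epsilon$ small. Then arm 2 receives about $r^2$ times as much time as arm 1.

The vectors $u$ and $v$ may themselves result from rules that read finer digits. In this way the behavior of the gambler at fine scales can be amplified and passed to coarser ones. With infinitely many scales, the allocation is decided on a set of states where no time is spent, and there the rule imposes nothing.

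**1.3.** For two Brownian arms there is no such ambiguity. Every Borel rule with rates bounded away from zero has a unique solution, which is strong, even if the rule depends on time (Theorem 3).

Now let $d\ge3$. Suppose that the arms are Brownian, except that the first may be the *clock* $X_1(s)=x_1+s$. Our main result (Theorem 11) provides, for each $\eta>0$, one rule with rates bounded away from zero and with the following property. For every initial state and every strategy $U$, equation (1.1) has a weak solution $T$ such that

$$E\sup_{r\le t}|T(r)-U(r)|\le\eta(1+t),\qquad t\ge0. \tag{1.3}$$

For every choice of bounded rewards, this same rule can thus be obeyed in a nearly optimal way and in nearly the worst way (Corollary 12). For two Brownian arms and a clock, the solutions are strategies in the strict sense of [10]. The lower bound on the rates depends on $\eta$, and we do not estimate it.

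**1.4.** The case of two Brownian arms and a clock bears on a classical question. Consider the martingale problem for a bounded, uniformly elliptic diffusion matrix $c(t,z)$, $z\in R^n$. It is well posed if $c$ is continuous in $z$, uniformly for $t$ in bounded sets ([14], Theorem 7.2.1). Measurability suffices when $n=1$, and also when $n=2$ and $c$ does not depend on $t$ ([7]; [14], Exercises 7.3.3 and 7.3.4). For $n\ge3$ it does not suffice, by the examples of Nadirashvili [11] and Safonov [12].

This leaves the plane with time-dependent coefficients. Silvestre [13] showed that solutions of the corresponding parabolic equations can have arbitrarily small Hölder exponents. To our knowledge, uniqueness in law had not been decided. Corollary 10 shows that it fails, even for diagonal matrices that are smooth in $z$ for every $t$. In particular, the uniformity in $t$ cannot be dropped from the theorem of Stroock and Varadhan.

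**1.5.** Nonuniqueness with three or more Brownian coordinates is not new in itself, and the idea of producing it by repeated homogenization comes from [11] and [12]. Formula (1.2) is the classical averaging formula for layered media (see [3]). What we add is that compositions of (1.2) approximate all continuous maps of the rates once $d\ge3$ (Proposition 4), and that one of the three arms need not be random. These two facts give (1.3) and the planar example. The last step towards (1.3) adapts the device of pulling a lagging arm from [10], Theorem 7. In Theorem 3, uniqueness in law is obtained by the perturbation method of [14]. The passage to a strong solution uses an ordering argument familiar from one-dimensional Itô equations (see [9]).

**1.6.** Section 2 fixes the model, and Section 3 treats two arms. Section 4 contains the algebra of (1.2), and Section 5 justifies the averaging. The rule is built in Section 6, and (1.3) is proved in Section 7. A reader interested only in the planar example can omit Section 3 and all assertions about strong solutions.

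## 2. The allocation model.

**2.1.** Arm $i$ is the process $X_i(s)=x_i+W_i(s)$, $s\ge0$. We consider two cases.

- In the *Brownian case*, $W_1,\dots,W_d$ are independent standard Brownian motions.
- In the *clock case*, $W_1(s)=s$, and $W_2,\dots,W_d$ are independent standard Brownian motions.

For $s\in R_+^d$, let $\mathcal F(s)$ be the completed $\sigma$-field generated by the $W_i$ on $[0,s_i]$. This filtration is right continuous. Vectors are ordered coordinatewise, and $|\cdot|$ is the $\ell^1$ norm.

As in [10], a *strategy* is a process $T$ with nondecreasing coordinates such that $T(0)=0$, $\sum_iT_i(t)=t$, and $\{T(t)\le s\}\in\mathcal F(s)$ for all $t$ and $s$.

**2.2.** We also need a weak formulation. A *play* from $x$ is a continuous adapted process $(Y,T)$ in $R^d\times R_+^d$, on some filtered probability space, with the following properties.

2.2.A. $Y(0)=x$, $T(0)=0$ and $\sum_iT_i(t)=t$. For some constant $\kappa>0$, each $T_i(t)-\kappa t$ is nondecreasing.

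2.2.B. For the Brownian arms, the $Y_i$ are martingales with $\langle Y_i,Y_j\rangle=\delta_{ij}T_i$. In the clock case, $Y_1=x_1+T_1$.

Knight's theorem [6] states that orthogonal continuous martingales with unbounded brackets, each run on the inverse of its own bracket, are independent Brownian motions. Hence the processes $W_i=Y_i\circ T_i^{-1}-x_i$ have the law described in Section 2.1. We call them the *arms of the play*. Thus $Y_i=X_i(T_i)$. Two consequences will be used.

2.2.C. At a bounded stopping time $\tau$, the unused arms $W_i(T_i(\tau)+\cdot)-W_i(T_i(\tau))$ have the law of $W$ and are independent of the past.

2.2.D. Each $Y_i$ almost surely spends zero time in any given Lebesgue null set.

The first is Knight's theorem applied after $\tau$. The second holds for $X_i$, and $dt\le dT_i/\kappa$.

On paths we use the metric

$$\varrho(\omega,\omega')=\sum_{k\ge1}2^{-k}\Big(1\wedge\sup_{t\le k}|\omega(t)-\omega'(t)|\Big).$$

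For two laws, $D(P,P')$ is the infimum of $E\varrho$ over all couplings. It is a complete metric for weak convergence.

2.2.E. The laws of the plays with a given $\kappa$, started in a given compact set, form a compact set.

Indeed, the brackets are Lipschitz, which gives tightness and bounds on all moments. The martingale properties of $Y_i$ and $Y_iY_j-\delta_{ij}T_i$ then pass to weak limits.

**2.3.** Let $\Delta=\{u\in(0,\infty)^d:|u|=1\}$.

DEFINITION. A *rule* is a Borel map $a:R^d\to\Delta$ whose coordinates are bounded below by some $\kappa>0$. A *solution* of the rule is a play such that, almost surely, $\dot T(t)=a(Y(t))$ for almost all $t$. A play is *strong* if $T$ is almost surely a measurable function of its arms.

We often identify a play with its law. This law determines the joint law of $(T,W)$. A strong play can therefore be realized on any given arms, in only one way. The next lemma shows that plays do not anticipate.

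LEMMA 1. *For any play, $P(T(t)\le s\mid W)$ is $\mathcal F(s)$-measurable. In particular, the time change of a strong play is a strategy.*

PROOF. For each Brownian arm take a bounded deterministic function $f_i$ with compact support. Let $M^f$ be the stochastic exponential of $\sum_i\int f_i(T_i)\,dY_i$. It is a uniformly integrable martingale, and

$$M^f_\infty=\exp\sum_i\Big(\int f_i\,dW_i-\tfrac12\int f_i^2\Big).$$

Put $g_i=f_i1_{[0,s_i]}$ and $A=\{T(t)\le s\}$. On $A$ we have $M^f_t=M^g_t$. Hence

$$E[1_AM^f_\infty]=E[1_AM^g_\infty]=E\big[1_A\,E(M_\infty^f\mid\mathcal F(s))\big].$$

The variables $M^f_\infty$ are total in $L^2(\sigma(W))$, so $P(A\mid W)=P(A\mid\mathcal F(s))$. □

**2.4.** For strong plays $P$ and $P'$, let $D^*(P,P')$ be the value of $E\varrho$ when both are realized on the same $W$. Clearly $D\le D^*$.

LEMMA 2. (a) *Let $P^n$ and $P$ be strong plays with a common $\kappa$. If $P^n\to P$ weakly, then $D^*(P^n,P)\to0$.*

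(b) *Let $0=\tau_0\le\tau_1\le\cdots\uparrow\infty$ be bounded stopping times of the path of a play. Suppose that, given the path up to $\tau_k$, the piece between $\tau_k$ and $\tau_{k+1}$ is distributed as a strong play stopped at a stopping time of its path. Then the play is strong.*

PROOF. (a) On paths satisfying 2.2.A with a fixed $\kappa$, the arms depend continuously on $(Y,T)$. So $(T^n,W)$ converges in law to $(T,W)$. Fix $t$ and $\epsilon>0$, and choose a bounded continuous $\phi$ with $E|T(t)-\phi(W)|<\epsilon$. Then $E|T^n(t)-\phi(W)|<\epsilon$ for large $n$. Thus $T^n(t)\to T(t)$ in $L^1$. The time changes are uniformly Lipschitz and the initial states converge, which gives the assertion.

(b) By 2.2.C, the joint law of a stopped play and its entire arms does not depend on how the play is continued. Hence, given the path up to $\tau_k$ and the arms unused at $\tau_k$, the conditional law of the next piece is a point mass. By induction, the path up to each $\tau_k$ is a function of $W$. □

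## 3. Solution for two arms.

**3.1.** In this section there are two Brownian arms, and the rule may depend on time. It is enough to specify the rate of the first arm.

THEOREM 3. *Let $0<\kappa\le1/2$, and let $a:R_+\times R^2\to[\kappa,1-\kappa]$ be Borel. From each initial state there is exactly one law of a play with $\dot T_1(t)=a(t,Y(t))$. This play is strong.*

We first prove uniqueness in law. We then construct a strong solution, first for continuous $a$ and then in general.

**3.2.** Put $\gamma=2a-1$ for $t\ge0$ and $\gamma=0$ for $t<0$. The generator is

$$\tfrac14(\partial_{11}+\partial_{22})+\tfrac14\gamma\,(\partial_{11}-\partial_{22}).$$

On $R\times R^2$ define

$$G=\big(1-\partial_t-\tfrac14(\partial_{11}+\partial_{22})\big)^{-1},\qquad Q=\tfrac14(\partial_{11}-\partial_{22})G.$$

The Fourier multiplier of $Q$ has modulus at most 1. The parabolic singular integral $Q$ is also bounded on $L^4$ ([14], Appendix). By interpolation there is a $p>2$ such that

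$$\theta:=(1-2\kappa)\|Q\|_{L^p\to L^p}<1.$$

Let $q<2$ be the conjugate exponent. We have $Gf(0,x)=\int fg$, where

$$g(t,y)=(\pi t)^{-1}e^{-t-|y-x|^2/t}\,1_{\{t>0\}},$$

and $g\in L^q$.

For a solution from $x$, define a probability measure $m$ by $m(f)=E\int_0^\infty e^{-t}f(t,Y(t))\,dt$. Itô's formula for $e^{-t}Gf(t,Y(t))$, with $f$ smooth and compactly supported, gives $m(f)=Gf(0,x)+m(\gamma Qf)$. That is,

$$m=g+Q^*(\gamma m). \tag{3.1}$$

Convolve (3.1) with a smooth compactly supported probability density $\phi$. The function $m*\phi$ is in $L^q$, and $|(\gamma m)*\phi|\le(1-2\kappa)\,m*\phi$. Therefore $\|m*\phi\|_q\le\|g\|_q/(1-\theta)$. It follows that $m$ has a density in $L^q$.

Since $\theta<1$, equation (3.1) has exactly one solution $m_a$ in $L^q$. The one-dimensional distributions of $Y$ are thus determined, from any initial time and state. This implies uniqueness in law ([14], Theorem 6.2.3).

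Suppose that $a_n\to a$ almost everywhere, all with values in $[\kappa,1-\kappa]$. Subtracting the equations (3.1) gives

$$\|m_{a_n}-m_a\|_q\le C\|(a_n-a)m_a\|_q\to0. \tag{3.2}$$

If each $a_n$ has a solution, then the $m_{a_n}$ are tight probability densities, and they converge in $L^1$ as well.

**3.3.** Let $a$ be continuous. For fixed arms, the scalar equation

$$y'(t)=a\big(t,X_1(y(t)),X_2(t-y(t))\big),\qquad y(0)=0, \tag{3.3}$$

has a largest solution $y^+$ and a smallest solution $y^-$. Their values are semicontinuous, hence measurable, functions of the arms. Put $T^\pm(t)=(y^\pm(t),t-y^\pm(t))$.

An extremal solution is also extremal from each point of its graph. Consequently, if two pairs of arms agree on the intervals $[0,s_i+\epsilon]$, their paths $T^+$ cannot separate at a point of the rectangle $[0,s]$. The same is true of $T^-$. By right continuity of $\mathcal F$, both $T^+$ and $T^-$ are strategies.

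By optional sampling along a strategy ([15]; see [10], 4.5.A–4.5.C), the processes $X_i(T_i^\pm)$ satisfy 2.2.B. So both strategies are solutions, and they have the same law by Section 3.2. As $y^-\le y^+$, they coincide almost surely.

Thus (3.3) almost surely has a single solution $y_a$. The comparison theorem for scalar equations now shows that $y_a\le y_b$ almost surely whenever $a\le b$ are continuous.

**3.4.** For Borel $a$, choose continuous $a_n\to a$ almost everywhere, with values in $[\kappa,1-\kappa]$. For continuous $b$, integration by parts gives $E\int_0^\infty e^{-t}y_b(t)\,dt=\int b\,m_b$. By comparison and (3.2),

$$E\int_0^\infty e^{-t}|y_{a_n}-y_{a_l}|\,dt\le\int(a_n\vee a_l)\,m_{a_n\vee a_l}-\int(a_n\wedge a_l)\,m_{a_n\wedge a_l}\longrightarrow0$$

as $n,l\to\infty$. The solutions $(Y^n,T^n)$ therefore converge in probability. By 2.2.E their limit $(Y,T)$ is a play. It is strong, and its measure $m$ has density $m_a$. Finally,

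$$\begin{aligned}E\int_0^\infty e^{-t}|a_n(t,Y^n)-a(t,Y)|\,dt\le{}&\int|a_n-a_l|\,m_{a_n}+\int|a_l-a|\,m_a\\&+E\int_0^\infty e^{-t}|a_l(t,Y^n)-a_l(t,Y)|\,dt .\end{aligned}$$

Let $n\to\infty$ and then $l\to\infty$. The right side tends to 0, so $\dot T_1=a(t,Y)$. This proves Theorem 3. □

## 4. Mixing constant rates.

**4.1.** From now on $d\ge3$. For a vector $v$ with positive coordinates, write $[v]=v/|v|$. Following (1.2), define the *mixture of $u$ and $v$ on arm $i$* by

$$u\oplus_iv=\Big[\frac u{u_i}+\frac v{v_i}\Big],\qquad u,v\in\Delta.$$

Note that $u\oplus_iu=u$. A *formula* is a map from $\Delta$ to $\Delta$ built from the identity and the constant maps by finitely many pointwise mixtures. It is described by a finite binary tree. Each inner node names an arm, and each leaf holds either a constant or the variable.

PROPOSITION 4. *Let $d\ge3$, and let $K\subset\Delta$ be compact. Every continuous map from $K$ to $\Delta$ is a uniform limit of formulas.*

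PROOF. Call a continuous $v:K\to(0,\infty)^d$ *attainable* if $[v]$ is a uniform limit of formulas. Attainability is preserved by multiplication by a positive continuous scalar function. It is also preserved by uniform limits with positive coordinates. We derive four further properties.

4.1.A. If $v$ and $w$ are attainable and $v_i=w_i=1$, then all their convex combinations are attainable.

The midpoint is given by $\oplus_i$. Repetition gives dyadic weights, and limits give the rest.

4.1.B. If $v$ is attainable, it remains so when one coordinate is multiplied by a positive constant, or is replaced by a copy of another coordinate.

Let $g$ be a constant vector with positive coordinates. Then $v+v_ig$ is a scalar multiple of a convex combination of $v/v_i$ and $g/g_i$, so it is attainable. By taking limits, the same holds for all $g\ge0$. Choosing $g$ along the $i$th axis multiplies $v_i$ by any constant greater than 1. Since a common factor is immaterial, all positive multipliers are available. Now multiply $v_j$ by $\epsilon$, add $v_i$ to it, and let $\epsilon\to0$. This replaces $v_j$ by $v_i$.

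Let $\mathcal A$ be the set of positive continuous functions $f$ on $K$ such that, for every $l$, the vector with $f$ in place $l$ and 1 elsewhere is attainable. It contains the positive constants. By 4.1.A and 4.1.B it is closed under sums and positive multiples. It is also closed under uniform limits that are positive.

4.1.C. If $v$ is attainable, then $v_j/v_i\in\mathcal A$.

We may assume $j\ne i$. Put $f=v_j/v_i$. Divide $v$ by $v_i$, and copy the $i$th coordinate into every place other than $j$. The result has $f$ in place $j$ and 1 elsewhere. To move $f$ to another place $l$, first copy it there. Because $d\ge3$, some third place still holds 1, and we copy that into place $j$.

4.1.D. If $f_1,\dots,f_{d-1}\in\mathcal A$, then $(f_1,\dots,f_{d-1},1)$ is attainable.

For $l<d$, the vector with $(d-1)f_l$ in place $l$, with 1 in place $d$, and with $\epsilon$ elsewhere is attainable. Average these vectors by 4.1.A, and let $\epsilon\to0$.

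By 4.1.C and 4.1.D, the set $\mathcal A$ is closed under quotients, and hence under products. The identity map is attainable, so $\mathcal A$ contains the ratios $u_i/u_j$. It therefore contains the coordinate functions $u_j=1/\sum_i(u_i/u_j)$, and all polynomials in them with positive coefficients.

A positive continuous function on $K$ extends to a positive continuous function on the closed simplex. Its Bernstein polynomials have positive coefficients and converge to it uniformly. Thus $\mathcal A$ contains all positive continuous functions, and 4.1.D completes the proof. □

**4.2.** We use Proposition 4 to obtain a formula with a fixed point near each vertex of the simplex, and we substitute this formula into itself indefinitely. Below, $\nu$ and $\nu'$ are finite words in the letters 0 and 1, and $\emptyset$ is the empty word.

COROLLARY 5. *Let $d\ge3$ and $0<\delta<1$. There are an integer $h\ge1$, arms $i(\nu)$, and vectors $v^j(\nu)\in\Delta$ for $j=1,\dots,d$, with the following properties.*

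4.2.A. *The $j$th coordinate of $v^j(\emptyset)$ is at least $1-\delta/3$.*

4.2.B. *$v^j(\nu)=v^j(\nu0)\oplus_{i(\nu)}v^j(\nu1)$.*

4.2.C. *The vectors $v^j(\nu)$ take only finitely many values.*

4.2.D. *If the length of $\nu1$ is a multiple of $h$, then $i(\nu)=1$, and $v^j(\nu1\nu')$ depends neither on $j$ nor on $\nu'$.*

PROOF. Choose disjoint closed balls $B_1,\dots,B_d$ in $\Delta$ such that $u_j\ge1-\delta/3$ on $B_j$. Fix $b\in\Delta$. The map $u\mapsto u\oplus_1b$ is continuous and one-to-one, so the images of the balls are disjoint compact sets. Apply Proposition 4 to the map that sends the $j$th image to the center of $B_j$. We obtain a formula $\Psi$ such that

$$\Phi(u)=\Psi(u\oplus_1b)$$

maps each $B_j$ into itself. By Brouwer's theorem, $\Phi$ has a fixed point $u^j\in B_j$.

Using $v=v\oplus_1v$, pad the tree of $\Psi$ so that all its leaves have the same depth $h-1$. Add one more level as follows. A variable leaf becomes $u\oplus_1b$, with the variable $u$ as child 0 and $b$ as child 1. A constant leaf $v$ becomes $v\oplus_1v$. The result is a tree for $\Phi$ of depth $h$.

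Attach a copy of this tree at each of its variable leaves, and repeat indefinitely. Below a constant leaf $v$, continue with $v\oplus_1v$. The nodes are now indexed by all words, and $i(\nu)$ is the arm named at $\nu$.

Evaluate every copy with its variable equal to $u^j$, and let $v^j(\nu)$ be the value at $\nu$. These evaluations agree where the copies meet, because $\Phi(u^j)=u^j$. The four properties follow from the construction. □

## 5. Approximating mixtures by rules.

**5.1.** The $n$th *digit* of a real number $y$ is $\lfloor2^ny\rfloor\bmod2$. The following lemma makes the argument of Section 1.2 precise. It applies equally to a Brownian arm and to a clock.

LEMMA 6. *Let $a$ and $a^n$ be rules with a common $\kappa$, and let $N\subset R$ be a Lebesgue null set. Suppose that every point with no coordinate in $N$ has a neighborhood on which one of the following holds.*

5.1.A. *The rule $a$ is continuous, and $a^n=a$ for all large $n$.*

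5.1.B. *For some $i,u,v$, the rule $a$ equals $u\oplus_iv$, while $a^n(x)$ equals $u$ or $v$ according as the $n$th digit of $x_i$ is 0 or 1.*

*Then every weak limit of solutions of $a^n$, along any subsequence, is a solution of $a$.*

PROOF. By 2.2.E the limit is a play $(Y,T)$. By Skorohod's representation, we may assume that the solutions $(Y^n,T^n)$ converge to it almost surely, uniformly on compact sets.

Let $\chi_n(y)$ be $1$ or $-1$ according as the $n$th digit of $y$ is 0 or 1. This function is periodic with mean zero. So $\chi_n=\psi_n''$ almost everywhere, for a periodic $C^1$ function $\psi_n$ with $|\psi_n|,|\psi_n'|\le2^{-n}$. Put

$$I_i^n(t)=\int_0^t\chi_n(Y^n_i)\,dT_i^n.$$

For a clock, $I_i^n(t)$ is an increment of $\psi_n'$. For a Brownian arm, the Itô–Tanaka formula gives

$$\tfrac12I^n_i(t)=\psi_n(Y^n_i(t))-\psi_n(Y_i^n(0))-\int_0^t\psi_n'(Y^n_i)\,dY_i^n.$$

In both cases $E\sup_{r\le t}|I_i^n(r)|\le C_t2^{-n}$. Hence $I_i^n\to0$ almost surely, uniformly on compact sets.

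Fix a sample point at which these convergences hold and at which no $Y_i$ spends positive time in $N$ (see 2.2.D). Almost every time is then interior to an interval $J$ during which $Y$, and $Y^n$ for all large $n$, stay in one of the given neighborhoods.

Under 5.1.A, we may pass to the limit in $dT^n=a(Y^n)\,dt$ on $J$. Under 5.1.B, we have on $J$

$$dT^n=\frac12\Big(\frac u{u_i}+\frac v{v_i}\Big)dT_i^n+\frac12\Big(\frac u{u_i}-\frac v{v_i}\Big)dI_i^n.$$

In the limit, every increment of $T$ within $J$ is proportional to $u/u_i+v/v_i$. Since $|T(t)|=t$, this means that $\dot T=u\oplus_iv$ on $J$. □

**5.2.** A *slab of order $n$* is a set $\{x:k2^{-n}\le x_1<(k+1)2^{-n}\}$ with $k$ an integer.

DEFINITION. A rule is *simple* if it has period 1 in each coordinate and, for some $n$, its restriction to each slab of order $n$ is of one of two kinds:

(i) constant on every half-open dyadic cube of side $2^{-n}$;

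(ii) a $C^\infty$ function of $(x_2,\dots,x_d)$ alone.

The second kind is permitted only in the clock case.

We use the theorem of Bass and Pardoux [2]. It states that the martingale problem is well posed for a bounded, uniformly elliptic diffusion matrix that is constant on the interior of each cell of a finite partition of space into polyhedra. By localization ([14], Theorem 6.6.1), the partition may be a periodic grid.

LEMMA 7. *A simple rule $a$ has exactly one solution $P_x^a$ from each $x$. In the clock case with $d=3$, this solution is strong.*

PROOF. In the Brownian case this is the theorem just quoted, for the diagonal matrix with entries $a_i$.

Consider the clock case, and suppose first that the rule does not depend on $x_1$. Then $(Y_2,\dots,Y_d)$ solves a martingale problem with piecewise constant or smooth uniformly elliptic coefficients. This problem is well posed, and its solution determines $T$ and $Y_1$ by integration.

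If moreover $d=3$, use $r=T_2+T_3$ as the time parameter. The two Brownian arms then obey the rule $(a_2,a_3)/(a_2+a_3)$. By Theorem 3 their path is a function of the arms. The original time is recovered from $dt=dr/(a_2+a_3)$, so the solution is strong.

A general simple rule agrees on each slab with a rule that does not depend on $x_1$. The coordinate $Y_1$ crosses the slabs in order, at a speed between $\kappa$ and 1. Existence and uniqueness follow by conditioning and pasting at the crossing times ([14], Section 6.1). The last assertion follows from Lemma 2(b). □

PROPOSITION 8. *Let $a$ and $a^n$ be simple rules that satisfy the hypotheses of Lemma 6. Then $x\mapsto P_x^a$ is weakly continuous, and*

$$\sup_xD(P_x^{a^n},P_x^a)\to0.$$

*In the clock case with $d=3$, the same holds with $D^*$ in place of $D$.*

PROOF. Let $x_n\to x$. By 2.2.E and Lemmas 6 and 7, $P_{x_n}^{a^n}\to P_x^a$, and this is also true along subsequences. A simple rule is continuous at points with no dyadic coordinate. So the argument applies to the constant sequence $a^n=a$ and gives $P_{x_n}^a\to P_x^a$. Hence $D(P_{x_n}^{a^n},P_{x_n}^a)\to0$.

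By periodicity, the supremum may be taken over the compact set $[0,1]^d$, and uniformity follows. For $D^*$, apply Lemma 2(a) to both convergent sequences. □

## 6. Construction of an ambiguous rule.

**6.1.** We now construct a rule that can be obeyed while giving almost all of the time to any chosen arm.

THEOREM 9. *Let $d\ge3$ and $0<\delta<1$, in either the Brownian or the clock case. There are a periodic rule $a$ and weakly continuous families $\{P_x^j,\ x\in R^d\}$, $j=1,\dots,d$, of solutions of $a$, such that*

$$E_x^j\,T_j(1)\ge1-\delta\qquad\text{for all }x\text{ and }j. \tag{6.1}$$

*In addition:*

6.1.A. *In the Brownian case, $a$ takes finitely many values.*

6.1.B. *In the clock case, $a(x_1,\cdot)$ is $C^\infty$ for every $x_1$. There is an open subset of $R$, with null complement, on each component of which $a(x_1,\cdot)$ does not depend on $x_1$.*

6.1.C. *In the clock case with $d=3$, all the $P_x^j$ are strong.*

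PROOF. Take the objects of Corollary 5. Let $\kappa>0$ be the smallest coordinate of any $v^j(\nu)$. All the rules below have coordinates at least $\kappa$.

We shall choose integers $1\le n_1<n_2<\cdots$ one after another. They assign to each $x$ a sequence of words. Put $\nu_0(x)=\emptyset$, and obtain $\nu_m(x)$ from $\nu=\nu_{m-1}(x)$ by appending the $n_m$th digit of $x_{i(\nu)}$. The word $\nu_m(x)$ is constant on dyadic cubes of side $2^{-n_m}$. Put $C_0=R$ and

$$C_k=\{y:\text{the digits of }y\text{ in places }n_h,n_{2h},\dots,n_{kh}\text{ are all }0\}.$$

The set $C_k\cap[0,1)$ has measure $2^{-k}$. Hence $C=\bigcap_kC_k$ is a null set.

*The approximating rules.* We define simple rules $a^{j,m}$ inductively, starting from the constants $a^{j,0}=v^j(\emptyset)$. For $(k-1)h<m\le kh$, set

$$a^{j,m}(x)=\begin{cases}v^j(\nu_m(x)),&x_1\in C_{k-1},\\ a^{j,m-1}(x),&x_1\notin C_{k-1}.\end{cases} \tag{6.2}$$

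Regard (6.2) as a sequence of rules indexed by the integer $n_m$ that is still to be chosen. This sequence satisfies the hypotheses of Lemma 6, with limit rule $a^{j,m-1}$ and with $N$ the dyadic rationals. Indeed, 5.1.B holds where $x_1\in C_{k-1}$, by 4.2.B, and 5.1.A holds elsewhere.

Write $P_x^{j,m}$ for the solution of $a^{j,m}$. By Proposition 8 we can choose $n_m$ so large that

$$\max_j\sup_xD(P_x^{j,m},P_x^{j,m-1})<2^{-m}\delta/3. \tag{6.3}$$

Suppose that $m=kh$ and $x_1\in C_{k-1}\setminus C_k$. By 4.2.D, the last letter of $\nu_m(x)$ is the $n_m$th digit of $x_1$, which is 1. Hence $a^{j,m}(x)$ does not depend on $j$. Later steps leave it unchanged.

In the clock case we perform one more operation before leaving step $m=kh$. The set where $x_1\in C_{k-1}\setminus C_k$ is a union of slabs of order $n_m$. On these slabs we convolve $a^{j,m}$, in the variables $x_2,\dots,x_d$, with a smooth probability density supported near 0. We use the same density for all $j$. The resulting rules are simple, and they still agree with each other on these slabs. As the support shrinks, 5.1.A holds near every point with no dyadic coordinate. By Proposition 8, the strict inequality (6.3) is preserved if the support is small enough. We keep the name $a^{j,m}$ for the smoothed rule.

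*The limit.* For $x_1\notin C$, let $a(x)$ be the common value of $a^{j,m}(x)$ for large $m$. For $x_1\in C$, let $a(x)=v^1(\emptyset)$. This rule does not depend on $j$, and it satisfies 6.1.A or 6.1.B.

By (6.3), the laws $P_x^{j,m}$ converge uniformly in $x$. Their limits $P_x^j$ are therefore continuous in $x$. Let $N$ be the union of $C$ and the dyadic rationals. Near a point with no coordinate in $N$, the rule $a$ is continuous and equals $a^{j,m}$ for all large $m$. By Lemma 6, each $P_x^j$ is a solution of $a$.

Under $P_x^{j,0}$, the variable $T_j(1)$ is a constant that is at least $1-\delta/3$. Summing (6.3) gives $D(P_x^j,P_x^{j,0})\le\delta/3$. By the definition of $\varrho$, the two expectations of $T_j(1)$ differ by at most $2\delta/3$. This proves (6.1).

In the clock case with $d=3$, impose (6.3) with $D^*$ in place of $D$. The strong plays $P_x^{j,m}$, realized on common arms, then converge in probability. Their limit has the same arms and is a function of them, which proves 6.1.C. □

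**6.2.** When the clock is used as the time parameter, Theorem 9 becomes a statement about Itô equations.

COROLLARY 10. *There are a constant $\kappa>0$ and Borel functions $c_1,c_2:R\times R^2\to[\kappa,1/\kappa]$ with the following properties.*

(a) *For every $t$, the functions $c_i(t,\cdot)$ are periodic and $C^\infty$.*

(b) *They do not depend on $t$ on each component of an open set of times whose complement is null.*

(c) *For every initial time $s$ and state $z$, the equation*

$$dZ_i(t)=\sqrt{c_i(t,Z(t))}\,dB_i(t),\quad i=1,2,\qquad Z(s)=z, \tag{6.4}$$

*driven by a planar Brownian motion $B$, has weak solutions with different laws.*

PROOF. Take the rule of Theorem 9 in the clock case, with $d=3$ and $\delta=1/3$. Put $c_1=a_2/a_1$ and $c_2=a_3/a_1$, and regard the first argument as time. Then (a) and (b) follow from 6.1.B.

Let $(Y,T)$ be a solution of $a$ from $x=(s,z)$. The times $T_1^{-1}(r)\le r/\kappa$ are bounded stopping times. Hence

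$$Z(s+r)=(Y_2,Y_3)\big(T_1^{-1}(r)\big)$$

has orthogonal martingale coordinates, with $d\langle Z_i\rangle=c_i(t,Z)\,dt$. By Lévy's characterization, it solves (6.4) with $dB_i=c_i^{-1/2}dZ_i$.

Conversely, $T_1^{-1}(r)=\int_s^{s+r}dt/a_1(t,Z(t))$, so the law of $Z$ determines that of $(Y,T)$. The laws $P_x^2$ and $P_x^3$ differ by (6.1). The corresponding laws of $Z$ therefore differ too. □

REMARK. Multiplying $Z$ by a small constant, we can arrange that $c_1+c_2\le1$. Equation (6.4) then describes two Brownian arms played by a gambler who is sometimes idle. Thus Theorem 3 becomes false if the constraint $\dot T_1+\dot T_2=1$ is relaxed to an inequality.

## 7. Approximating all strategies and their values.

**7.1.** A gambler who passes from one of the families $P^j$ to another continues to obey the rule. He can therefore treat a period spent under $P^j$ as a slightly inaccurate pull of arm $j$. This suffices to imitate any strategy.

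We use Theorem 7 and formula (6.2) of [10] in the following form. Every strategy is the pathwise uniform limit, as $\varepsilon'\downarrow0$, of strategies that pull one arm at a time for periods of length $\varepsilon'$. Such a *discrete* strategy chooses each arm on the basis of the information already revealed. After modification on a null set, each choice is a Borel function of the path segments observed so far.

THEOREM 11. *Let $d\ge3$ and $0<\eta<1$, in either the Brownian or the clock case. There is a rule $a$ with the following property. For every $x\in R^d$ and every strategy $U$, the rule has a solution $(Y,T)$ from $x$ such that*

$$E\sup_{r\le t}|T(r)-U(r)|\le\eta(1+t)\qquad\text{for all }t\ge0,$$

*where $U$ is evaluated on the arms of that solution. In the clock case with $d=3$, the solution can be taken strong, so that $T$ is itself a strategy.*

PROOF. Put $\varepsilon=\eta/(8d+4)$ and $\delta=\eta\varepsilon/4$. Take the rule and the solutions of Theorem 9 for this $\delta$.

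Let $U$ be given. By bounded convergence, there is a discrete strategy $U'$, with periods of length $\varepsilon'\le\varepsilon$, such that

$$E\sup_{r\ge0}\frac{|U(r)-U'(r)|}{1+r}\le\frac\eta2. \tag{7.1}$$

We construct the solution on successive intervals of length $\varepsilon$. Suppose that it has been constructed up to time $k\varepsilon$. Each arm $W_i$ is then known on $[0,T_i(k\varepsilon)]$. Run $U'$ on these data until it first asks for a segment that is not yet entirely known. Let $t_k$ be the time at which it asks, and let $j_k$ be the arm concerned. Both are functions of the path up to $k\varepsilon$. The sequence $t_k$ is nondecreasing, and

$$U'(t_k)\le T(k\varepsilon),\qquad T_{j_k}(k\varepsilon)<U'_{j_k}(t_k)+\varepsilon. \tag{7.2}$$

Continue for $\varepsilon$ units of time according to $P^{j_k}_{Y(k\varepsilon)}$. The families are continuous in the initial state, so these pieces can be pasted together. The result is a solution of $a$. In the clock case with $d=3$ it is strong, by 6.1.C and Lemma 2(b).

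Let $L_i(k)$ be the time received by arm $i$ during those periods $l<k$ for which $j_l\ne i$. Put $L(k)=\sum_iL_i(k)$. The function $t-T_j(t)$ is nondecreasing and $\varepsilon\le1$, so (6.1) gives

$$EL(k)\le k\delta.$$

We claim that

$$0\le T_i(k\varepsilon)-U_i'(t_k)\le2\varepsilon+L_i(k). \tag{7.3}$$

The lower bound is part of (7.2). If $j_l\ne i$ for all $l<k$, then $T_i(k\varepsilon)=L_i(k)$. Otherwise, let $l<k$ be the last period with $j_l=i$. By (7.2),

$$T_i(k\varepsilon)\le T_i(l\varepsilon)+\varepsilon+L_i(k)\le U_i'(t_l)+2\varepsilon+L_i(k),$$

and (7.3) follows because $t_l\le t_k$.

Summing (7.3) over $i$ gives

$$k\varepsilon-t_k=|T(k\varepsilon)-U'(t_k)|\le2d\varepsilon+L(k).$$

Also $|U'(k\varepsilon)-U'(t_k)|=k\varepsilon-t_k$. Hence $|T(k\varepsilon)-U'(k\varepsilon)|\le4d\varepsilon+2L(k)$. Within one period this distance changes by at most $2\varepsilon$. Therefore

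$$E\sup_{r\le t}|T(r)-U'(r)|\le(4d+2)\varepsilon+\frac{2\delta t}\varepsilon=\frac\eta2(1+t).$$

Together with (7.1), this proves the theorem. □

**7.2.** Attach to arm $i$ a measurable reward process $H_i$, adapted to that arm, with $|H_i|\le1$. For a discount rate $\beta>0$, the value of a strategy or of a play is

$$V(T)=E\sum_i\int_0^\infty e^{-\beta t}H_i(T_i(t))\,dT_i(t).$$

COROLLARY 12. *Under the assumptions of Theorem 11, let $T$ be the solution associated there with $U$. Then, simultaneously for all such rewards and all $\beta>0$,*

$$|V(T)-V(U)|\le\eta(1+1/\beta).$$

PROOF. Integration by parts gives

$$V(T)=\beta E\int_0^\infty e^{-\beta t}\sum_i\int_0^{T_i(t)}H_i(s)\,ds\,dt,$$

and the same formula holds for $U$. The difference is at most $\beta\int_0^\infty e^{-\beta t}E|T(t)-U(t)|\,dt$. Now apply Theorem 11. □

The rule was chosen before the rewards. For any rewards we may take $U$ to be optimal, or to be as poor as possible. Up to the stated error, knowing that the gambler obeys this rule excludes none of the values that a strategy could have.

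## 8. Future research.

**8.1.** The solutions in Theorem 11 have been shown to be strong only for two Brownian arms and a clock. The obstacle in the other cases is Lemma 7. With three or more Brownian arms, we do not know whether every simple rule has a strong solution. If it does, the rest of the proof applies without change.

**8.2.** Our construction relies on rates that differ greatly from one another. It would be of interest to find the smallest ellipticity ratio for which uniqueness in law can fail in (6.4).

**8.3.** Rules met in practice are often monotone: an arm receives more time when its own state improves, and less when the state of a competitor improves. The rule of Theorem 9 is far from monotone. We do not know whether monotonicity, together with a positive lower bound on the rates, implies uniqueness in law for any number of Brownian arms.
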